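\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\method}{\textsc{AdaMir}}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1.}\ }
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[A short analysis of adaptive mirror descent]{Adaptive mirror descent without Lipschitz requirements:\\ a short proof and a correction}
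\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of Antonakopoulos and Mertikopoulos on adaptive mirror descent (\method): one step-size rule attains the rate $\tilde\bigoh(1/\sqrt T)$ for relatively continuous convex objectives and $\bigoh(1/T)$ for relatively smooth ones. The proof sums four one-step inequalities, one of which uses the objective value plus the inverse step-size as a potential. It also yields the stochastic rates. The theorem needs two corrections, which we justify by counterexamples. Its constants must be normalized, and its non-smooth part requires a steep Bregman function: with Euclidean projections, the worst-case error is at least of order $T^{-1/3}$. A change of residual, which has no effect in the steep case, restores all the rates for every Bregman function.
\end{abstract}

\maketitle

\section{Introduction}

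The right step-size for a first-order method depends on the regularity of the objective: it should decay in non-smooth problems and stay bounded away from zero in smooth ones. This remains so when the objective is singular at the boundary of its domain and regularity is measured against a Bregman function. Suitably tuned, mirror descent then converges at rate $\bigoh(1/\sqrt T)$ under relative continuity \cite{Lu19} and at rate $\bigoh(1/T)$ under relative smoothness \cite{BDX11,BBT17,LFN18}.

Antonakopoulos and Mertikopoulos \cite{AM21} designed \method{} to obtain both rates, up to a logarithm, without knowing which condition holds. The proof of their main result \cite[Theorem~1]{AM21} bounds the distance of the iterates to a solution, derives a three-term regret bound by summation by parts, and estimates these terms case by case. It also needs an argument by contradiction and several lemmas on numerical sequences.

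\para{Our contributions}
We replace this analysis by a direct one, summarized in Table~\ref{tab:proof}.
\begin{enumerate}
\item We prove the three parts of the theorem in about a page (Appendix~\ref{app:det}). The only tool is the classical prox inequality, which we also prove. A few more lines give the stochastic rates.
\item The theorem is false as printed, so we prove a corrected form. The two smooth parts hold for every Bregman function, and the non-smooth part holds for steep ones. After a normalization of the constants, our bounds imply the printed ones. We show that neither steepness nor any of the normalizing conditions can be dropped.
\item We give a variant of the residual for which steepness is not needed.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\toprule
Ingredient of \cite{AM21} & Counterpart here\\
\midrule
Distance bound for the iterates (Lemma B.1) & not needed\\
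Regret bound by summation by parts (Proposition 3) & not needed\\
Two-sided square-root sum (Lemma D.4) & $\sqrt{1+r}\le 1+r/2$\\
Logarithmic sums (Lemmas D.2 and D.5) & the single line \eqref{eq:lag}\\
Step-size limit, by contradiction (Lemma 2) & the potential $f(X_t)+1/\gamma_t$\\
Separate estimates for the two smooth cases & one bound, \eqref{eq:rateRS}\\
\bottomrule
\end{tabular}
\medskip
\caption{The two proofs compared. Numbering refers to the July 2021 arXiv version of \cite{AM21}.}
\label{tab:proof}
\end{table}

\para{Related work}
We know of no other proof of the theorem in the Bregman setting. The closest short argument is that of Liu et al.\ \cite[Theorem~3.1]{LNEN23} for AdaGrad-Norm on smooth, unconstrained Euclidean problems. It relies on $\|\nabla f\|^2\le 2L(f-\min f)$, which is not available here. With a Euclidean regularizer, \method{} is essentially the scalar AdaGrad+ method of Ene, Nguyen and Vladu \cite{ENV21}, who work on bounded domains and write the step-size in the multiplicative form used below. Wang and Yurtsever \cite{WY26} simplify that analysis and extend it to composite problems; their convex rates are stated for bounded iterates.

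Several of our steps are borrowed. Telescoping before dividing by the step-size is classical, and appears in \cite{LNEN23} and in the stochastic part of \cite{AM21}. The bound on individual residuals is from \cite{AM21}, and the treatment of the one-step lag follows Li and Orabona \cite{LO19}. Separating the iterations with large steps, and paying for the others with the decrease of $f$, is also standard \cite{WWB19,AM21}; our potential is a one-step form of this idea. Finally, the modified residual feeds the error term of the analysis back into the step-size, in the spirit of AdaHedge and AdaFTRL \cite{REGK14,OP18}.

\section{Problem setup and preliminaries}

\para{Problem statement}
Let $\V$ be a finite-dimensional normed space, and let $f\colon\V\to\R\cup\{\infty\}$ be proper, convex and lower semicontinuous (l.s.c.). We minimize $f$ over $\X=\dom f$, which may be unbounded and need not be closed. We assume that a minimizer $x^*$ exists, and fix one. We write $\ri$ for the relative interior and $\log^+=\max\{\log,0\}$.

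\para{The oracle model}
A query at $X_t$ returns $g_t=\nabla f(X_t)+U_t$, where $\nabla f$ is a selection of subgradients and
\begin{equation}
\tag{SFO}\label{eq:SFO}
\ex[U_t\mid\mathcal F_t]=0,\qquad \|U_t\|_*\le\sigma\quad\text{almost surely}.
\end{equation}
Here $\mathcal F_t$ is the history before the query; it determines $X_t$ and the current step-size. The deterministic case is $\sigma=0$.

\section{Relative continuity and relative smoothness}

\subsection{Bregman functions}
We use the same class of regularizers as \cite{AM21}.

\begin{definition}
A convex l.s.c.\ function $h\colon\V\to\R\cup\{\infty\}$ is a \emph{Bregman function} on $\X$ if $\dom\partial h\subseteq\X\subseteq\dom h$, if $\partial h$ has a continuous selection $\nabla h$, and if for some $K>0$ the divergence
\[
D(p,x)=h(p)-h(x)-\ip{\nabla h(x)}{p-x}
\]
satisfies $D(p,x)\ge\frac K2\|p-x\|^2$ for $p,x\in\dom\partial h$. It is \emph{steep} if $\dom\partial h=\ri\X$.
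\end{definition}

The entropy on the simplex is steep, and so is every Bregman function on a relatively open domain such as $\V$. The Euclidean regularizer restricted to a box is not.

\subsection{The regularity conditions}
The objective is \emph{relatively continuous} with constant $G>0$, respectively \emph{relatively smooth} with constant $L>0$, if for all $x\in\dom\partial h$ and $p\in\X$,
\begin{gather}
\tag{RC}\label{eq:RC}
\ip{\nabla f(x)}{x-p}\le G\sqrt{2D(p,x)},\\
\tag{RS}\label{eq:RS}
f(p)\le f(x)+\ip{\nabla f(x)}{p-x}+L\,D(p,x).
\end{gather}
Condition \eqref{eq:RS} is the convexity of $Lh-f$, written as a tangent inequality \cite{BBT17,LFN18}.\footnote{On $\ri\X$, the function $h$ is differentiable along $\X$, so convexity of $Lh-f$ gives \eqref{eq:RS} for any selection $\nabla f$. At boundary points the selection is understood to satisfy \eqref{eq:RS}, as it is in \cite{AM21}.}

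\section{Adaptive mirror descent}

\subsection{The prox-mapping}
For $x\in\dom\partial h$ and $v\in\V^*$, let
\[
P_x(v)=\argmin_{p\in\X}\{\ip{v}{x-p}+D(p,x)\}.
\]
The following fact is classical \cite{CT93}. Appendix~\ref{app:prox} proves it under the present hypotheses.

\begin{proposition}\label{prop:prox}
The point $x^+=P_x(v)$ is well defined and lies in $\dom\partial h$. For all $p\in\X$,
\begin{equation}\label{eq:prox}
\ip{v}{p-x^+}\le D(p,x)-D(p,x^+)-D(x^+,x),
\end{equation}
with equality if $h$ is steep.
\end{proposition}

\subsection{The \method{} algorithm}
Given $X_1\in\dom\partial h$ and $\delta_0>0$, the method is
\[
X_{t+1}=P_{X_t}(-\gamma_tg_t),\qquad
\gamma_t=\Big(\sum_{s=0}^{t-1}\delta_s^2\Big)^{-1/2},\qquad
\delta_t^2=\frac{D(X_t,X_{t+1})+D(X_{t+1},X_t)}{\gamma_t^2}.
\]
In \cite{AM21}, $\delta_0$ is computed from an auxiliary point; we allow any positive value. Throughout, we write
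\[
a_t=1/\gamma_t,\qquad r_t=\gamma_t^2\delta_t^2,\qquad \Delta_t=f(X_t)-\min f,\qquad D_t=D(x^*,X_t).
\]
The sequence $a_t$ is nondecreasing, with
\begin{equation}\label{eq:rec}
a_1=\delta_0,\qquad a_{t+1}^2=a_t^2+\delta_t^2=a_t^2(1+r_t).
\end{equation}
The definition of the residual will be used only through
\begin{equation}\label{eq:res}
D(X_t,X_{t+1})+D(X_{t+1},X_t)\;\le\; r_t\;\le\;\gamma_t\ip{g_t}{X_t-X_{t+1}}.
\end{equation}
The left relation is an equality by definition. The right one is \eqref{eq:prox} with $p=x=X_t$, so it is an equality when $h$ is steep.

\section{Deterministic analysis and results}

\subsection{Ergodic convergence rates}
Let $\sigma=0$ and $\bar X_T=\frac1T\sum_{t=1}^TX_t$. Under \eqref{eq:RC}, put $\rho=2G^2/\delta_0^2$. Under \eqref{eq:RS}, we measure the cost of the steps that are too long by
\[
e_t=\begin{cases}Lr_t&\text{if }a_t<2L,\\0&\text{otherwise,}\end{cases}
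\qquad E=\sum_{t=1}^\infty e_t,\qquad A=\delta_0+\Delta_1+E.
\]

\begin{theorem}\label{thm:main}
The iterates of \method{} satisfy the following for every $T\ge1$.
\begin{enumerate}
\item If \eqref{eq:RC} holds and $h$ is steep, then
\begin{equation}\label{eq:rateRC}
f(\bar X_T)-\min f\le\frac{\sqrt{\delta_0^2+2G^2(T-1)}}{T}\,\big[D_1+\rho+\log(1+\rho T)\big].
\end{equation}
\item If \eqref{eq:RS} holds, then $E<\infty$, $\inf_t\gamma_t\ge1/A$, and
\begin{equation}\label{eq:rateRS}
f(\bar X_T)-\min f\le\frac{\Delta_1+A\,(D_1+E/\delta_0)}{T}.
\end{equation}
\item If \eqref{eq:RS} and \eqref{eq:RC} both hold, then in \eqref{eq:rateRS} we have $E\le L\big[\rho+\log^+(4L^2/\delta_0^2)\big]$.
\end{enumerate}
\end{theorem}

Each regularity condition contributes one lemma. Neither lemma requires steepness.

\begin{lemma}\label{lem:RC}
Under \eqref{eq:RC}, we have $\delta_t^2\le2G^2$ for $t\ge1$, and $\sum_{t=1}^Tr_t\le\rho+\log(a_T^2/\delta_0^2)$ for $T\ge1$.
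\end{lemma}

\begin{lemma}\label{lem:RS}
Under \eqref{eq:RS}, we have for all $t\ge1$
\begin{align}
\Delta_{t+1}+a_{t+1}&\le\Delta_t+a_t+e_t,\label{eq:pot}\\
D_{t+1}+\gamma_t\Delta_{t+1}&\le D_t+e_t/\delta_0.\label{eq:dist}
\end{align}
\end{lemma}

Inequality \eqref{eq:pot} explains why the step-size stabilizes: once $a_t\ge2L$, any increase of $a_t$ is matched by at least as large a decrease of $f$. The theorem follows by summation; the proofs are in Appendix~\ref{app:det}.

\subsection{Relation to the original statement}\label{sec:original}
Theorem~1 of \cite{AM21} asserts, for every Bregman function, the following bounds on $f(\bar X_T)-\min f$ in the three cases above:
\begin{gather}
\tag{O1}\label{eq:O1}
\frac{\sqrt2G\,[D_1+4\rho+2\log(1+\rho T)]}{\sqrt T}+\frac{3\sqrt2G+2\rho}{T},\\
\tag{O2}\label{eq:O2}
\bigoh(D_1/T),\\
\tag{O3}\label{eq:O3}
C^2D_1/T,\qquad\text{where } C=\Delta_1+L\big[2+4\rho+2\log(4L^2/\delta_0^2)\big].
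\end{gather}
The constant obtained there for \eqref{eq:O2} depends on the run, through $\lim_t\gamma_t$. Ours depends on it through $E$.

\begin{corollary}\label{cor:original}
In the respective cases, \eqref{eq:O1} holds if $h$ is steep and $\delta_0^2\le2G^2$; \eqref{eq:O2} always holds; and \eqref{eq:O3} holds if $1\le\delta_0\le2L$ and $D_1\ge1$.
\end{corollary}

The numerical conditions are normalizations and exclude no problem. Dividing $f$ and $\delta_0$ by the same number leaves the iterates unchanged, so one may take $\delta_0=1$. Then $G$, $L$ and $D_1$ may be replaced by larger numbers, since Theorem~\ref{thm:main} remains valid. Without normalization the printed bounds fail: Appendix~\ref{app:constants} gives a counterexample for each of the four inequalities.

Steepness affects the rate itself. The proof of \cite[Proposition~3]{AM21} starts from
\[
\gamma_t\ip{g_t}{X_t-x^*}\le\ip{\nabla h(X_t)-\nabla h(X_{t+1})}{X_t-x^*}.
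\]
This is an identity for steep $h$, but it can fail when a constraint is active. For Euclidean $h$ and $f(x)=x$ on $[0,\infty)$, with $\gamma_t=1$ and $X_t=\varepsilon\in(0,1)$, it reads $\varepsilon\le\varepsilon^2$. Our proof of the smooth parts avoids this step. For the non-smooth part, no repair of the proof is possible.

\begin{proposition}\label{prop:counter}
For arbitrarily large $T$, there is a problem on a closed convex subset of $\R^2$, with Euclidean $h$, $G=\sqrt2$, $\delta_0=1$ and $D_1\le1$, on which \method{} has $f(\bar X_T)-\min f\ge T^{-1/3}/64$.
\end{proposition}

In the example, projections make the residuals small although the gradients are large. The remedy is to use the right end of \eqref{eq:res} in place of the left.

\begin{corollary}\label{cor:fix}
If the residual is redefined as
\begin{equation}\label{eq:fix}
\delta_t^2=\ip{g_t}{X_t-X_{t+1}}/\gamma_t,
\end{equation}
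then all of Theorem~\ref{thm:main} holds for every Bregman function. For steep $h$ the algorithm is unchanged.
\end{corollary}

\section{Stochastic analysis}

Noise enlarges $G$ and adds one term to \eqref{eq:pot}. Put
\[
G_\sigma=G+\sigma/\sqrt K,\qquad\rho_\sigma=2G_\sigma^2/\delta_0^2,\qquad H=\rho_\sigma+\log(1+\rho_\sigma T).
\]

\begin{theorem}\label{thm:stoch}
Assume \eqref{eq:SFO} and \eqref{eq:RC}, and suppose that $h$ is steep or that \eqref{eq:fix} is used. Then
\[
\ex[f(\bar X_T)-\min f]\le (D_1+H)\,M/T
\]
with $M=\sqrt{\delta_0^2+2G_\sigma^2(T-1)}$. If \eqref{eq:RS} also holds, the same is true with
\[
M=\delta_0+\Delta_1+L\big[\rho_\sigma+\log^+(4L^2/\delta_0^2)\big]+\sigma\sqrt{HT/K}.
\]
\end{theorem}

For steep $h$, a term-by-term comparison recovers Theorems~3 and~4 of \cite{AM21}. In the latter, $\log(4L^2/\delta_0^2)$ is to be read as $\log^+$, and \eqref{eq:RC} is implicit because the constants involve $G$. The proof is in Appendix~\ref{app:stoch}.

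\section{Concluding remarks}

The rates of \method{} follow from the prox inequality, the recursion \eqref{eq:rec} and the two-sided bound \eqref{eq:res}. The deterministic smooth rates hold for any residual between the two ends of \eqref{eq:res}, while our non-smooth and stochastic arguments use the right end. We have not revisited the separate last-iterate result \cite[Theorem~2]{AM21}, nor determined the exact worst-case rate of the original method for non-steep $h$.

\appendix

\section{Bregman functions and the prox inequality}\label{app:prox}

We use standard facts from \cite[Theorems~6.1, 7.5 and~23.4]{Roc70}. A segment from a relative interior point of a convex set to any point of the set lies in the relative interior, except possibly for its endpoint. A proper convex l.s.c.\ function is continuous along such segments of its domain, and is subdifferentiable on the relative interior. In particular, $\ri\X=\ri\dom h\subseteq\dom\partial h$, and $D(p,x)\ge\frac K2\|p-x\|^2$ extends to all $p\in\dom h$.

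\begin{proof}[Proof of Proposition~\ref{prop:prox}]
Let $y=\nabla h(x)+v$. Up to a constant, the prox objective is $h-\ip{y}{\cdot}$, which is l.s.c.\ and strongly convex. It has a unique minimizer $x^+$ on $\V$, and $y\in\partial h(x^+)$. Hence $x^+\in\dom\partial h\subseteq\X$.

Expanding the divergences, the right side of \eqref{eq:prox} minus the left side equals
\[
\ell(p)=\ip{\nabla h(x^+)-y}{p-x^+}.
\]
For $p\in\ri\X$ and $s\in(0,1]$, monotonicity of $\partial h$ gives $\ip{\nabla h(x^++s(p-x^+))-y}{p-x^+}\ge0$. Letting $s\to0$ yields $\ell\ge0$ on $\ri\X$, and so on $\X$. If $h$ is steep, this nonnegative affine function vanishes at the relative interior point $x^+$, and therefore on all of $\X$.
\end{proof}

\section{Convergence analysis of \method}

By convexity, $f(\bar X_T)-\min f\le\frac1T\sum_{t=1}^T\Delta_t$, so it suffices to bound this sum.

\subsection{The deterministic case}\label{app:det}

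\begin{proof}[Proof of Lemma~\ref{lem:RC}]
By \eqref{eq:res} and \eqref{eq:RC}, $r_t\le\gamma_tG\sqrt{2r_t}$, that is, $\delta_t^2\le2G^2$. By \eqref{eq:rec},
\begin{equation}\label{eq:lag}
r_t=\frac{r_t}{1+r_t}+\delta_t^2(\gamma_t^2-\gamma_{t+1}^2)
\le\log\frac{a_{t+1}^2}{a_t^2}+2G^2(\gamma_t^2-\gamma_{t+1}^2),
\end{equation}
where we used $r/(1+r)\le\log(1+r)$. Sum over $t<T$ and add $r_T\le2G^2\gamma_T^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:RS}]
Condition \eqref{eq:RS} gives
\begin{equation}\label{eq:descent}
\Delta_{t+1}\le\Delta_t+\ip{g_t}{X_{t+1}-X_t}+L\,D(X_{t+1},X_t).
\end{equation}
By \eqref{eq:res}, the right side is at most $\Delta_t+(L-a_t)r_t$. Adding $a_{t+1}=a_t\sqrt{1+r_t}\le a_t+a_tr_t/2$ proves \eqref{eq:pot}, because $(L-a_t/2)r_t\le e_t$.

Next, insert $\Delta_t\le\ip{g_t}{X_t-x^*}$ in \eqref{eq:descent} and apply \eqref{eq:prox} with $p=x^*$:
\[
\Delta_{t+1}\le a_t(D_t-D_{t+1})+(L-a_t)D(X_{t+1},X_t)\le a_t(D_t-D_{t+1})+e_t.
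\]
Multiplying by $\gamma_t$ and using $\gamma_t\le1/\delta_0$ proves \eqref{eq:dist}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Steepness gives $r_t=\gamma_t\ip{g_t}{X_t-X_{t+1}}$. Adding this to \eqref{eq:prox} with $p=x^*$, we get
\begin{equation}\label{eq:onestep}
\gamma_t\ip{g_t}{X_t-x^*}\le D_t-D_{t+1}+r_t.
\end{equation}
For $t\le T$ the left side is at least $\gamma_T\Delta_t$. Summing and using Lemma~\ref{lem:RC},
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\Delta_t\le a_T\big[D_1+\rho+\log(a_T^2/\delta_0^2)\big].
\end{equation}
Since $a_T^2\le\delta_0^2+2G^2(T-1)$, this gives \eqref{eq:rateRC}.

(2) If $a_t$ ever reaches $2L$, then $E$ is a finite sum. Otherwise
\[
\sum_{t<T}r_t\le\prod_{t<T}(1+r_t)=a_T^2/\delta_0^2<4L^2/\delta_0^2\qquad\text{for all }T,
\]
and again $E<\infty$. Summing \eqref{eq:pot} gives $a_t\le A$ for all $t$. Summing \eqref{eq:dist} then gives
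\[
\sum_{t\ge1}\Delta_{t+1}\le A\sum_{t\ge1}\gamma_t\Delta_{t+1}\le A\,(D_1+E/\delta_0),
\]
which proves \eqref{eq:rateRS}.

(3) The indices $n$ with $a_n<2L$ form an initial segment, possibly empty, and $e_t=0$ outside it. For each such $n$, Lemma~\ref{lem:RC} gives $\sum_{t\le n}e_t\le L[\rho+\log(4L^2/\delta_0^2)]$.
\end{proof}

\begin{remark}
If $h$ is steep in case (3), one can also insert $a_T\le A$ in \eqref{eq:sum}. This gives the alternative bound $A\,[D_1+\rho+2\log(A/\delta_0)]/T$.
\end{remark}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
If $\delta_0^2\le2G^2$, the prefactor in \eqref{eq:rateRC} is at most $\sqrt2G/\sqrt T$, and \eqref{eq:O1} follows. If $1\le\delta_0\le2L$ and $D_1\ge1$, part (3) gives $1\le A\le C$. Then \eqref{eq:O3} follows from
\[
\Delta_1+A(D_1+E/\delta_0)\le AD_1(\Delta_1+1+E)\le A^2D_1.
\]

For $D_1>0$, \eqref{eq:O2} is immediate from \eqref{eq:rateRS}. If $D_1=0$, then $X_1=x^*$ and the method never moves. Indeed, for $p\in\ri\X$ and $x_s=x^*+s(p-x^*)$, we have $D(x_s,x^*)\le s\ip{\nabla h(x_s)-\nabla h(x^*)}{p-x^*}=o(s)$. So \eqref{eq:RS} forces $\ip{\nabla f(x^*)}{p-x^*}\ge0$ on $\ri\X$, hence on $\X$, and the prox step returns $x^*$.
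\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fix}]
With \eqref{eq:fix}, the right relation in \eqref{eq:res} is an equality by definition, and the left one follows from \eqref{eq:prox}. The proofs above use the residual only through \eqref{eq:rec} and \eqref{eq:res}, and use steepness only to obtain that equality.
\end{proof}

\subsection{The stochastic case}\label{app:stoch}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Strong convexity and \eqref{eq:res} give $\|X_{t+1}-X_t\|\le\sqrt{r_t/K}$, so
\[
\ip{U_t}{X_t-X_{t+1}}\le\sigma\sqrt{r_t/K}.
\]
Hence $r_t\le\gamma_tG_\sigma\sqrt{2r_t}$, and Lemma~\ref{lem:RC} holds almost surely with $G_\sigma$ in place of $G$. In particular $\sum_{t\le T}r_t\le H$, and each $X_t$ is a bounded random variable.

Inequality \eqref{eq:onestep} holds for any $g_t$, and $\gamma_t\ip{U_t}{X_t-x^*}$ has mean zero by \eqref{eq:SFO}. Therefore
\[
\ex\Big[\gamma_T\sum_{t=1}^T\Delta_t\Big]\le D_1+H.
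\]
It remains to check that $a_T\le M$ almost surely. For the first value of $M$, this follows from $\delta_t^2\le2G_\sigma^2$. Under \eqref{eq:RS}, inequality \eqref{eq:descent}, and hence \eqref{eq:pot}, holds with $\sigma\sqrt{r_t/K}$ added on the right. By Cauchy--Schwarz, these terms sum to at most $\sigma\sqrt{HT/K}$ over $t<T$. Summing, and bounding $E$ as in part (3), gives the second value of $M$.
\end{proof}

\section{Counterexamples}

In the examples below, $h=\frac12\|\cdot\|_2^2$ on $\X$, $h=\infty$ elsewhere, and $\nabla h(x)=x$. Thus \method{} is projected subgradient descent with $r_t=\|X_{t+1}-X_t\|_2^2$.

\subsection{Failure without steepness}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For an even integer $n\ge4$, set
\[
w=\frac1{2n^2},\qquad c=\frac1{2n^3},\qquad N=n^4,\qquad T=\frac{n^6}4.
\]
On $\X=[0,\infty)\times[-w,w]$, consider
\[
f(u,v)=\max\{cu,\ |v|-cu\},\qquad
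\nabla f(u,v)=\begin{cases}(c,0)&\text{if }2cu\ge|v|,\\(-c,\sgn v)&\text{otherwise.}\end{cases}
\]
The minimum is $0$, attained at the origin, and \eqref{eq:RC} holds with $G=\sqrt2$. Start from $X_1=(0,w)$ with $\delta_0=1$, so that $D_1=w^2/2\le1$, and write $X_t=(u_t,v_t)$.

Every step satisfies $|u_{t+1}-u_t|\le c\gamma_t\le c$, so $r_t\le4w^2+c^2\le5/(4N)$. By \eqref{eq:rec}, $\gamma_t\ge e^{-5/8}>1/2$ for $t\le N$.

As long as $\gamma_t\ge2w$, induction shows that $|v_t|=w$ and that the step is one of the following:
\begin{itemize}
\item if $u_t<w/(2c)=n/2$, then $X_{t+1}=(u_t+c\gamma_t,\,-v_t)$;
\item if $u_t\ge n/2$, then $X_{t+1}=(u_t-c\gamma_t,\,v_t)$.
\end{itemize}
For $t\le N$ we have $u_t<cN=n/2$. So the first $N$ steps are of the first kind, and $u_{N+1}\ge cN/2=n/4$. Both kinds of step preserve $u\ge n/4$.

Once $\gamma_t<2w$, each step changes $u$ by at most $2wc$, and $2wcT=n/8$. Hence $u_t\ge n/8$ for $N<t\le T$. Since $N\le T/2$,
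\[
f(\bar X_T)\ge\frac cT\sum_{t=1}^Tu_t\ge\frac{cn}{16}=\frac1{32\,(4T)^{1/3}}\ge\frac{T^{-1/3}}{64}.\qedhere
\]
\end{proof}

\begin{remark}
The drift away from $x^*$ is essential. For any Bregman function, \eqref{eq:prox} and \eqref{eq:RC} give $\Delta_t\le a_t(D_t-D_{t+1})+G\sqrt{2r_t}$. Summation by parts, Cauchy--Schwarz and Lemma~\ref{lem:RC} yield
\[
\sum_{t=1}^T\Delta_t\le\sqrt{\delta_0^2+2G^2T}\,\max_{t\le T}D_t+G\sqrt{2T\,[\rho+\log(1+\rho T)]}.
\]
So the unmodified method keeps the rate $\tilde\bigoh(1/\sqrt T)$ whenever $D_t$ is bounded, in line with the Euclidean results of \cite{ENV21,WY26}.
\end{remark}

\subsection{Failure without normalization}\label{app:constants}
Take $\X=\R$, so that $h$ is steep, and $f(x)=\lambda\sqrt{1+x^2}$, so that $G=L=\lambda$. Each example violates just one of the conditions that Corollary~\ref{cor:original} attaches to the bound in question.
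\begin{enumerate}
\item \emph{The condition $\delta_0^2\le2G^2$.} Let $\lambda=1$, $X_1=2$, $T=16$ and $\delta_0\to\infty$. The error tends to $\sqrt5-1>1$, while \eqref{eq:O1} tends to $11\sqrt2/16<1$.
\item \emph{The condition $\delta_0\ge1$.} Let $X_1=2$, $T=1$ and $\delta_0=\lambda\to0$. The error is $\lambda(\sqrt5-1)$, while \eqref{eq:O3} is $\bigoh(\lambda^2)$.
\item \emph{The condition $\delta_0\le2L$.} Let $\lambda=1$, $X_1=2$ and $T=1$. By continuity $C$ vanishes for some $\delta_0>2$, but the error is positive.
\item \emph{The condition $D_1\ge1$.} Let $\lambda=3$, $\delta_0=1$ and $X_1=\varepsilon\to0$. For fixed $t$, we have $\gamma_t\to1$ and $X_t/\varepsilon\to(-2)^{t-1}$. Hence
\[
\frac{T\,[f(\bar X_T)-\min f]}{D_1}\longrightarrow\frac{(1-(-2)^T)^2}{3T}.
\]
The limit is unbounded in $T$, whereas $C$ stays bounded. This also shows that the constant in \eqref{eq:O2} cannot be uniform in the starting point.
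\end{enumerate}

\end{document}
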